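# Relaying Missing Modalities Through a Sheaf: Exact Risk and Round Thresholds for Linear Heads in Decentralized Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—**Sheaf-DMFL couples the heads of clients with different modalities through restriction maps. We determine how accurate this coupling can be for fixed encoders and a Gaussian linear model with orthogonal design. The network is fixed, and the number $n$ of samples per client grows. We optimize over all fixed, data-independent maps, with heads trained from zero by $R$ gradient steps of size at most the inverse smoothness. For $\log n\ll R\ll n\log n$, the optimal risk on every network is that of the best scheme that averages each feature separately. With more rounds, a sheaf can carry a modality through clients that lack it, with no extra parameters. We prove a counting lower bound on the resulting risk and attain it on a class of networks that includes all those with two modalities. The gain can be linear in the number of clients, and for every integer $q\ge1$ there are two-modality networks on which it appears exactly at the scale $R=n^q\log n$. On an explicit family, learning the maps from an independent Gaussian or a modality-aligned identity initialization misses this gain at every horizon.

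**Index Terms—**Decentralized learning, multimodal federated learning, cellular sheaves, lower bounds.

## I. Introduction

Base stations in a wireless network often carry different sensors, so their prediction heads have different sizes and overlap only in part. Ghalkha, Tian, Ben Issaid and Bennis [1], building on [2], address this with Sheaf-DMFL. Encoders are averaged over the subgraph of clients holding each modality, which is assumed connected. Heads are coupled through restriction maps, whose size is set by a compression factor $\gamma$. The analysis in [1] concerns stationarity, while its experiments show that accuracy depends on $\gamma$ and on the initial maps. This leaves open how accurate the best sheaf is, and whether it can beat feature-by-feature averaging.

Several earlier works bear on this question. When all clients hold the same parameters, Hansen and Ghrist [3] ask which compressed sheaves preserve consensus, and Yazıcıoğlu and Speranzon [4] assign coordinates to edges of limited capacity. The relevant rank is given by forest packing, as in rigidity theory [5]. For overlapping parameters, Mota et al. [6] connect the holders of a variable by storing extra copies at intermediate nodes. Learning under subspace constraints [7] assumes that a suitable sparse combination matrix exists, and [8] designs approximate projection filters numerically when exact ones are unavailable.

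In this work, we show that extra copies can be avoided. A client can carry a modality that it lacks as a vanishing perturbation of one that it holds. The perturbation causes negligible bias but makes training ill-conditioned, and we quantify both the gain and the cost. All results concern the linear model of Section II. The first three contributions concern fixed maps and the step sizes specified there.

- On every network, we find the optimal risk $h_0$ for $\log n\ll R\ll n\log n$. In this range, mixing features gives no advantage.
- We prove a lower bound $h_\infty$ for any number of rounds. It is attained in polynomially many rounds on *layered* networks, which include the modality patterns of both experiments in [1], on every graph and for every $\gamma$. It fails to be tight on a non-layered network with three modalities.
- For all integers $q,t\ge1$, we construct a two-modality network with $1+3qt$ clients on which the optimal risk falls by the factor $(t+2)/2$ at the scale $R=n^q\log n$.
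- For maps learned from independent Gaussian or identity-type initializations, we prove lower bounds that hold for all step sizes and horizons.

Our counting condition is of the type introduced by Laman [9] and Whiteley [10], and our use of generic coefficients follows linear network coding [11]. Gaining rank through a vanishing perturbation is analogous to Bini's approximate bilinear algorithms [12]. The bounds for learned maps use the rotation-invariance method of [13], [14].

Section II states the problem, and Section III describes the sheaf designs. Section IV gives the general results, Section V treats explicit networks, and Section VI concludes. Proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Multimodal Regression with Fixed Encoders

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $N$ clients. The encoders are fixed and their outputs are concatenated. Index the features of all modalities by $[D]$. Client $i$ observes the nonempty set $S_i\subseteq[D]$ of features belonging to its modalities. For $X\subseteq\mathcal V$, write

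$$d_i=|S_i|,\qquad d(X)=\sum_{i\in X}d_i,\qquad S(X)=\bigcup_{i\in X}S_i,$$

and assume $S(\mathcal V)=[D]$.

Client $i$ has a feature matrix $H_i\in\mathbb R^{n\times d_i}$ with $H_i^\top H_i=nI$. Its label vector $b_i$ equals $H_i\theta_{S_i}$ plus independent standard Gaussian noise, where $\theta\in\mathbb R^D$ is unknown. Up to a constant, the loss $\frac1{2n}\|b_i-H_i\omega_i\|^2$ of its head $\omega_i$ equals $\frac12\|\omega_i-y_i\|^2$, where $y_i=H_i^\top b_i/n$. Stacking the clients gives

$$y=T\theta+n^{-1/2}\xi,\qquad T\theta=(\theta_{S_i})_{i\in\mathcal V},\qquad \xi\sim\mathcal N(0,I).$$

### B. Sheaf-Regularized Training

Each edge $e=\{i,j\}$ has a dimension $c_e$ and restriction maps $P_{ij}\in\mathbb R^{c_e\times d_i}$ and $P_{ji}\in\mathbb R^{c_e\times d_j}$. The choice in [1] is $c_e=\lfloor\gamma(d_i+d_j)/2\rfloor$, but we allow any values. Zero rows may be omitted, so $c_e$ acts as a capacity. A *network* is a triple $(\mathcal G,(S_i),(c_e))$.

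We identify a sheaf with the matrix $P$ whose block row for $e$ sends $\omega$ to $P_{ij}\omega_i-P_{ji}\omega_j$, and write $P_e=[P_{ij},-P_{ji}]$. Starting from $\omega^0=0$, the updates of [1], [2] are

$$\omega^{r+1}=\omega^r-\alpha\big(\omega^r-y+\lambda(P^r)^\top P^r\omega^r\big),\tag{1}$$

$$P_{ij}^{r+1}=P_{ij}^r-\eta\lambda\big(P_{ij}^r\omega_i^{r+1}-P_{ji}^r\omega_j^{r+1}\big)(\omega_i^{r+1})^\top.\tag{2}$$

The *risk* after $R\ge1$ rounds is

$$\sup_{\|\theta\|\le1}\ n\,\mathbb E\|\omega^R-T\theta\|^2 .$$

Local least squares has risk $d(\mathcal V)$. Centralized least squares, which averages each feature over all its holders, has risk $D$.

A *design* consists of a deterministic sheaf $P$, held fixed ($\eta=0$), a weight $\lambda\ge0$, and a step size

$$0<\alpha\le(1+\lambda\|P\|^2)^{-1}.\tag{3}$$

All three may depend on $n$ and $R$. Let $\mathcal R^*(n,R)$ be the infimum of the risk over designs. Taking $\lambda=0$ and $\alpha=1$ shows that $\mathcal R^*\le d(\mathcal V)$.

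Limits are taken as $n\to\infty$, with the network fixed and $R=R(n)$. We write $a\ll b$ when $a/b\to0$. Matrix norms are spectral, $s_\nu$ is the $\nu$th largest singular value, and $B^+$ is the pseudoinverse of $B$. For a matrix $A$ with $d(\mathcal V)$ rows, $A_i$, $A_e$ and $A_X$ denote the rows belonging to client $i$, to the endpoints of $e$, and to $X$.

## III. Proposed Sheaf Designs

### A. Routing Sheaves

A *routing* assigns to each edge $e=\{i,j\}$ a set $F_e\subseteq S_i\cap S_j$ with $|F_e|\le c_e$. Its sheaf has the rows

$$\chi_{e,a}(\omega)=\omega_{i,a}-\omega_{j,a},\qquad a\in F_e.$$

Let $\mathcal G_a(F)$ be the graph on the holders of feature $a$ with edge set $\{e:a\in F_e\}$. The kernel of the sheaf has one dimension for each connected component of each $\mathcal G_a(F)$. Define

$$h_0=\min_F\ \sum_{a=1}^D\#\{\text{components of }\mathcal G_a(F)\}.$$

### B. Relaying Sheaves

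Consider two bimodal clients $u,u'$ that are joined only through two clients $v,w$ holding the first modality. No routing connects the two copies of the second modality. With superscripts denoting modalities, impose instead

$$\omega_u^{1}=\omega_v=\omega_{u'}^{1},\qquad \omega_u^{1}+\epsilon\omega_u^{2}=\omega_w=\omega_{u'}^{1}+\epsilon\omega_{u'}^{2}.$$

For every $\epsilon\neq0$, these constraints force $\omega_u=\omega_{u'}$. The bias they introduce is only $O(\epsilon)$.

In general, a *relaying family of rank $\nu$ and order $k$* consists of sheaves $P(\epsilon)$ and matrices $A(\epsilon)$ such that, as $\epsilon\downarrow0$,

$$P(\epsilon)A(\epsilon)=0,\quad \|A(\epsilon)-T\|=O(\epsilon),\quad \|P(\epsilon)\|=O(1),\quad s_\nu(P(\epsilon))=\Omega(\epsilon^k).$$

The attainable rank is limited by a count. Call an integer vector $m$ with $0\le m_e\le c_e$ *sparse* if

$$\sum_{e\subseteq X}m_e\le d(X)-|S(X)|\qquad\text{for all }X\subseteq\mathcal V.\tag{4}$$

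Thus every group of clients must keep one degree of freedom for each feature it observes. Define

$$h_\infty=d(\mathcal V)-\max_{m\text{ sparse}}\sum_{e}m_e .$$

Taking $X=\mathcal V$ shows that $h_\infty\ge D$.

## IV. Theoretical Analysis

Call an edge $\{i,j\}$ *idle* if $S_i\cap S_j=\emptyset$. Call it *covering* if it is not idle and $S_i\cup S_j=[D]$. The following condition is needed only to attain $h_\infty$.

**Assumption 1 (layered network).** After the idle and covering edges are deleted, the sets $S_i$ on each connected component are totally ordered by inclusion.

The assumption holds on every graph in each of these cases:

- there are two modalities, as in the beam prediction experiment of [1];
- each client lacks at most one modality, as in the blockage prediction experiment of [1];
- the sets $S_i$ are nested.

In the first two cases, every remaining edge joins clients with equal sets.

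The analysis rests on four lemmas. The first three translate between risk and linear algebra. The fourth builds a sheaf from a sparse vector.

**Lemma 1.** *Consider a sequence of designs with bounded risk. Absorb $\sqrt\lambda$ into $P$, and put $K=1+R/\log n$. Then:*

*(a) $\|P\|^2=O(K)$.*

*(b) There are matrices $A$ with $\|A-T\|=O(n^{-1/2})$ and $\|PA\|\to0$.*

*(c) If the restriction of $P$ to some $h$-dimensional subspace, possibly depending on $n$, has norm tending to zero, then the lower limit of the risk is at least $h$.*

**Lemma 2.** *If a relaying family of rank $\nu$ and order $k\ge0$ exists and $R\gg n^k\log n$, then $\limsup\mathcal R^*\le d(\mathcal V)-\nu$.*

**Lemma 3.** *Let $\nu\ge1$ be an integer, and suppose that $\liminf\mathcal R^*<d(\mathcal V)-\nu+1$ for some $R(n)$. Then there are a sequence of sheaves $Q$, each consisting of $\nu$ linearly independent rows, and matrices $A\to T$ with $QA=0$.*

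**Lemma 4.** *For every sparse $m$, there are a sheaf $P^*$ of full row rank with $m_e$ rows on edge $e$, and a matrix $A^*$ with $D$ columns and $P^*A^*=0$. They can be chosen so that the columns $S_i$ of $A_i^*$ form the identity for every $i$, and $A_e^*$ has rank $D$ for every covering edge $e$.*

The lemmas are proved in Appendix A. They yield the two main results.

**Theorem 1.** *On every network, if $\log n\ll R\ll n\log n$, then $\mathcal R^*(n,R)\to h_0$. The upper bound needs only $R\gg\log n$, and the lower bound needs only $R\ll n\log n$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *On every network and for every $R(n)$, we have $\liminf\mathcal R^*(n,R)\ge h_\infty$. Under Assumption 1,*

$$\mathcal R^*(n,R)\to h_\infty\qquad\text{whenever }R\gg n^k\log n,$$

*where $k=2D^3N$. If the sets $S_i$ are nested and take $p$ distinct values, one may take $k=p-1$.*

*Proof.* See Appendix C. ∎

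Suppose, for example, that all base stations measure RF power and some also have a camera. Then $p=2$. For every graph and every $\gamma$, the optimal risk moves from $h_0$ to $h_\infty$ at the single scale $R=n\log n$.

The upper bounds remain valid when the maps are learned sufficiently slowly from our initializations. Indeed, for fixed $n$ and $R$, the output of (1)–(2) is a polynomial in $(y,\eta)$, so the risk is continuous at $\eta=0$. The initializations proposed in [1] behave differently.

**Proposition 1.** *Run (1)–(2) with arbitrary deterministic $\alpha,\eta,\lambda,R$, which may depend on $n$.*

*(a) If the matrices $P_{ij}^0$ are independent of each other and of the data, with i.i.d. centered Gaussian entries, then the lower limit of the risk is at least $d(\mathcal V)-N$.*

*(b) Suppose that $P^0$ is deterministic and that, for each $i$, the columns in a fixed set $Z_i\subseteq S_i$ vanish in every $P_{ij}^0$. Then the lower limit of the risk is at least $\sum_i\max\{|Z_i|-1,0\}$.*

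*Proof.* See Appendix E. ∎

For an identity initialization, $Z_i$ is the set of features that no edge at $i$ selects.

## V. Case Studies

### A. Scenario I: Compressed Links

Relaying can help even when every modality subgraph is connected, as [1] assumes. Take two modalities with five features each, and let $\gamma=2/5$. A bimodal root is adjacent to $t$ bimodal leaves. Each leaf is also joined to the root by six two-edge paths, whose middle clients hold only the first modality. The direct edges have $c_e=4$ and the others have $c_e=3$.

In any routing, the second modality contributes at least $5(t+1)-4t$ components, and the first contributes at least five. Hence $h_0\ge t+10$.

On the other hand, $m=c$ is sparse. Suppose that $X$ contains the root and $k\le6$ middle clients of some branch. That branch contributes $4+6k\le10+5k$ rows if $X$ contains its leaf, and $3k\le5k$ rows otherwise. This proves (4) for such $X$. If $X$ contains a leaf but not the root, there are at most three rows per middle client, so (4) holds again. All other sets span no edges.

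Since $\sum_e c_e=40t=d(\mathcal V)-10$, we obtain $h_\infty=10$. By Theorems 1 and 2, the optimal risk falls from at least $t+10$ to the centralized value $10$ at the scale $n\log n$.

### B. Scenario II: Alternating Relays

Take two modalities with $d$ features each. For $x\in\mathbb R^{2d}$, let $x^{[j]}$ be its first block if $j$ is odd and its second block if $j$ is even.

The network $\mathcal G_{q,t}$ has a bimodal root $o$ and $t$ branches that share only $o$. In each branch, put $u_0=o$ and add the following clients for $j=1,\dots,q$:

- a bimodal client $u_j$;
- a client $v_j$ holding only block $[j]$, adjacent to $o$ and $u_j$;
- a client $w_j$ holding only block $[j]$, adjacent to $u_{j-1}$ and $u_j$.

There are $1+3qt$ clients. The edge dimensions are arbitrary subject to $c_e\ge d$.

**Theorem 3.** *For all integers $q,t,d\ge1$, on $\mathcal G_{q,t}$,*

$$\mathcal R^*(n,R)\to\begin{cases}(t+2)d,&\log n\ll R\ll n^q\log n,\\[2pt] 2d,&R\gg n^q\log n.\end{cases}$$

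*Proof.* See Appendix D. ∎

Taking $t=1$ shows that the linear dependence of $k$ on $N$ in Theorem 2 is necessary, even for $D=2$.

This family also measures how much Sheaf-DMFL can gain from a better initialization. Take $q=1$ and $\gamma=2/3$, so that $c_e=d$. Theorem 3 and Proposition 1 give the following asymptotic risks.

| Method | Rounds | Risk |
|---|---|---|
| Local least squares | – | $(4t+2)d$ |
| Learned maps, independent Gaussian start | any | $\ge(4t+2)d-3t-1$ |
| Learned maps, identity start on the shared modality | any | $\ge(t+1)(d-1)$ |
| Best fixed sheaf | $\log n\ll R\ll n\log n$ | $(t+2)d$ |
| Relaying sheaf | $R\gg n\log n$ | $2d$ |
| Centralized least squares | – | $2d$ |

For $d\ge2$, both learned variants lose a factor linear in $N$.

### C. Scenario III: A Network That Is Not Layered

Take three modalities with one feature each. Four clients, named $a,b,c,f$, hold $\{1\}$. For each pair of them, add one client adjacent to both. It holds $\{1,2\}$ for the pairs $ab,bc,cf$, and $\{1,3\}$ for the pairs $ca,af,fb$. All twelve edges have dimension one.

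**Proposition 2.** *On this network $h_\infty=4$, but $\liminf\mathcal R^*(n,R)\ge5$ for every $R(n)$.*

*Proof.* See Appendix E. ∎

## VI. Conclusion

For linear heads with fixed maps, we determined the optimal risk on every network when $\log n\ll R\ll n\log n$, and on every layered network when enough rounds are available. A sheaf can outperform feature-wise averaging by a factor linear in the network size. Any asymptotic improvement requires at least order $n\log n$ rounds, and on some networks it requires an arbitrarily high power of $n$.

The round lower bounds concern update (1) under condition (3). They do not apply to protocols with extra relay memory or freely time-varying maps. Two questions remain open: the optimal risk with unlimited rounds on general non-layered networks, and lower bounds for update (2) from arbitrary initial maps.

## Appendix

### A. Proofs of Lemmas

For a design, put $L=\lambda P^\top P$ and $g=(1-\alpha)^R$. Solving (1) gives $\omega^R=\phi(L)y$, where

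$$\phi(x)=\alpha\sum_{r=0}^{R-1}\big(1-\alpha(1+x)\big)^r=\frac{1-(1-\alpha(1+x))^R}{1+x}.$$

By (3), for $0\le x\le\|L\|$,

$$\frac{1-g}{1+x}\le\phi(x)\le\min\Big\{1-g,\ \frac1{1+x}\Big\}.\tag{5}$$

The risk equals

$$n\|(I-\phi(L))T\|^2+\operatorname{tr}\phi(L)^2.\tag{6}$$

*1) Proof of Lemma 1.* Bounded risk gives $\|(I-\phi(L))T\|=O(n^{-1/2})$. Since $I-\phi(L)\succeq gI$ and $\|T\|\ge1$, we have $g=O(n^{-1/2})$.

If $\alpha\le1/2$, then $g\ge e^{-2\alpha R}$, so $\alpha R\ge\frac14\log n-O(1)$. If $\alpha>1/2$, then $1/\alpha<2$. In both cases $1/\alpha=O(K)$, and (3) gives (a).

Set $A=(I+L)^{-1}T$, so that $T-A=LA$. By (5), $0\le x/(1+x)\le1-\phi(x)$ on the spectrum of $L$. Hence $\|T-A\|=O(n^{-1/2})$. Moreover,

$$\|PA\|^2=\|A^\top LA\|=\|A^\top(T-A)\|\to0,$$

which proves (b).

Under the hypothesis of (c), the $h$ smallest eigenvalues of $L$ tend to zero by the Courant–Fischer theorem. By (5), $\phi$ tends to one at each of them. The trace in (6) is therefore at least $h-o(1)$. ∎

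*2) Proof of Lemma 2.* Let $C>0$ bound $\|P(\epsilon)\|$, and put $\kappa=R/\log n$. Choose

$$\alpha=\frac1\kappa,\qquad\lambda=\frac{\kappa}{2C^2},\qquad\epsilon=n^{-1/2}\Big(\frac{n^k}{\kappa}\Big)^{1/(4k+4)}.$$

Condition (3) holds once $\kappa\ge2$. We have $g\le1/n$, $n\epsilon^2\to0$ and $\lambda\epsilon^{2k}\to\infty$. Since $LA(\epsilon)=0$,

$$(I-\phi(L))T=(I-\phi(L))(T-A(\epsilon))+gA(\epsilon).$$

This matrix has norm $O(\epsilon+1/n)$, so the first term of (6) tends to zero. At least $\nu$ eigenvalues of $L$ tend to infinity. By (5), the trace in (6) is at most $d(\mathcal V)-\nu+o(1)$. ∎

*3) Proof of Lemma 3.* Along a subsequence, choose designs whose risks converge to a value below $d(\mathcal V)-\nu+1$. Absorb $\sqrt\lambda$ into $P$. By Lemma 1(c), $s_\nu(P)$ cannot tend to zero along any further subsequence. Thus eventually $s_\nu(P)\ge\tau$ for some $\tau>0$.

Let the columns of $W$ be the top $\nu$ right singular vectors of $P$. Then $PW=U\Sigma$, where $U$ has orthonormal columns and $\Sigma\succeq\tau I$. Put $M=\sum_ec_e$. By the Cauchy–Binet formula, some set $I$ of $\nu$ rows has $|\det U_I|\ge\binom M\nu^{-1/2}$. All singular values of $U_I$ are at most one, so $s_\nu(U_I)\ge\binom M\nu^{-1/2}$.

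Let $Q$ consist of the rows $I$ of $P$. Then $s_\nu(Q)\ge\tau\binom M\nu^{-1/2}$, so $\|Q^+\|=O(1)$. With $A$ from Lemma 1(b), the matrix $A-Q^+QA$ is annihilated by $Q$ and tends to $T$. ∎

*4) Proof of Lemma 4.* The columns of a sheaf matrix are the pairs $(i,a)$ with $a\in S_i$. Call $a$ the label of the column. Let $J$ be any set of columns with distinct labels.

Consider a set of rows, and let $X$ be the set of endpoints of their edges. By (4), the set has at most $d(X)-|S(X)|$ rows. At most $|S(X)|$ columns of $J$ belong to $X$, so $X$ has at least as many columns outside $J$ as there are rows in the set. By Hall's theorem, all rows can be matched to distinct columns outside $J$, each belonging to an endpoint of the row's edge.

Placing ones at the matched positions gives a sheaf that has full row rank after the columns $J$ are deleted. This property follows from the nonvanishing of a minor, and there are finitely many sets $J$. Hence a generic sheaf $P^*$ has it for all $J$ simultaneously. It follows that the coordinate projection $\ker P^*\to\mathbb R^J$ is onto for every $J$.

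Now choose the $D$ columns of $A^*$ generically in $\ker P^*$. By surjectivity, for every $J$ the square submatrix of $A^*$ with rows $J$ and columns given by the labels of $J$ is invertible.

Taking $J=\{i\}\times S_i$ shows that the columns $S_i$ of $A_i^*$ form an invertible matrix $B_i$. For a covering edge $e=\{i,j\}$, adding $\{j\}\times(S_j\setminus S_i)$ to this set shows that $A_e^*$ has rank $D$. Finally, replace $A_i^*$ by $B_i^{-1}A_i^*$ and $P_{ij}^*$ by $P_{ij}^*B_i$. This preserves $P^*A^*=0$ and all the ranks. ∎

### B. Proof of Theorem 1

An optimal routing sheaf annihilates $T$ and has rank $d(\mathcal V)-h_0$. With $A=T$, it is a relaying family of order zero. Lemma 2 gives the upper bound. (For rank zero, use $\mathcal R^*\le d(\mathcal V)$.)

For the lower bound, take designs whose risk is within $1/n$ of $\mathcal R^*$, and apply Lemma 1. Since $K=o(n)$,

$$\|PT\|\le\|PA\|+\|P\|\,\|T-A\|=o(1)+O\big(\sqrt{K/n}\big)\to0.$$

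Define a sheaf $P'$ by $P'_e=P_e(I-T_eT_e^+)$. Then $\|P-P'\|\to0$ and $P'_eT_e=0$. Each row of $P'$ on $e=\{i,j\}$ is therefore a linear combination of the $\chi_{e,a}$ with $a\in S_i\cap S_j$.

Let $\nu$ be the rank of $P'$, and take a nonzero $\nu\times\nu$ minor. Expand it multilinearly in its rows using these combinations. Some term is nonzero, so there are $\nu$ independent functionals $\chi_{e,a}$, at most $c_e$ of them on each edge $e$. They form a routing whose kernel has dimension $d(\mathcal V)-\nu$. Hence

$$\dim\ker P'=d(\mathcal V)-\nu\ge h_0.$$

The norm of $P$ on $\ker P'$ tends to zero, and Lemma 1(c) completes the proof. ∎

### C. Proof of Theorem 2

*Lower bound.* Suppose $\liminf\mathcal R^*<h_\infty$. Apply Lemma 3 with $\nu=d(\mathcal V)-h_\infty+1$. Take $A$ close enough to $T$ that

$$\operatorname{rank}A_X\ge\operatorname{rank}T_X=|S(X)|\qquad\text{for all }X.$$

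Let $m_e$ count the rows of $Q$ on $e$. The rows on edges inside $X$ are independent vectors in $\mathbb R^{d(X)}$ that annihilate $A_X$. There are therefore at most $d(X)-|S(X)|$ of them. Thus $m$ is sparse with total $\nu$, contradicting the definition of $h_\infty$.

*Upper bound.* Take a sparse $m$ of maximal total $\nu=d(\mathcal V)-h_\infty$. We may assume $\nu\ge1$. Let $P^*,A^*$ be given by Lemma 4. We deform them polynomially into a relaying family.

Fix a component $\mathcal C$ from Assumption 1. Let $\ell(a)\le D$ be the number of distinct sets $S_i$, $i\in\mathcal C$, that omit feature $a$. Since these sets form a chain, for $i\in\mathcal C$ we have

$$a\in S_i,\quad b\notin S_i\quad\Longrightarrow\quad\ell(b)>\ell(a).\tag{7}$$

Put $\Gamma_{\mathcal C}=\operatorname{diag}(\epsilon^{\ell(a)})_{a\in[D]}$. For $i\in\mathcal C$, let $\Gamma_i$ be its principal submatrix on $S_i$, and define

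$$A_i(\epsilon)=\Gamma_i^{-1}A_i^*\Gamma_{\mathcal C}.$$

The columns $S_i$ still form the identity. By (7), every other entry is multiplied by a positive power of $\epsilon$. Thus $A(\epsilon)$ is a polynomial of degree at most $D$, with $A(0)=T$ and $A(1)=A^*$.

We now define $P(\epsilon)$ edge by edge. An idle edge has $m_e=0$, by (4) applied to its endpoints. An edge that is neither idle nor covering lies in one component $\mathcal C$, and we set

$$P_{ij}(\epsilon)=P_{ij}^*\Gamma_i.\tag{8}$$

Then $P_e(\epsilon)A_e(\epsilon)=P_e^*A_e^*\Gamma_{\mathcal C}=0$.

For a covering edge, put $G_e=A_e(\epsilon)^\top A_e(\epsilon)$ and set

$$P_e(\epsilon)=P_e^*\Big(\det(G_e)\,I-A_e(\epsilon)\operatorname{adj}(G_e)A_e(\epsilon)^\top\Big).$$

The identity $\operatorname{adj}(G_e)G_e=\det(G_e)I$ gives $P_e(\epsilon)A_e(\epsilon)=0$. At $\epsilon=1$ the block equals $\det(G_e)P_e^*$, and this determinant is positive because $A_e^*$ has rank $D$.

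Consequently $P(1)$ has full row rank $\nu$, and some $\nu\times\nu$ minor $\Delta(\epsilon)$ of $P(\epsilon)$ is a nonzero polynomial. The entries of $P(\epsilon)$ have degree at most $2D^2$, so $\deg\Delta\le2D^2\nu\le2D^3N=k$. As $\epsilon\downarrow0$,

$$s_\nu(P(\epsilon))\ge\frac{|\Delta(\epsilon)|}{\|P(\epsilon)\|^{\nu-1}}=\Omega(\epsilon^k).$$

We have a relaying family of rank $\nu$ and order $k$, so Lemma 2 applies.

If all the sets are nested, use one function $\ell$ for the whole network and use (8) on every edge. The largest set is $[D]$, so $\ell\le p-1$. Then $P(\epsilon)=P^*\operatorname{diag}(\Gamma_i)$, and $s_\nu(P(\epsilon))\ge\epsilon^{p-1}s_\nu(P^*)$ for $\epsilon\le1$. ∎

### D. Proof of Theorem 3

*Upper bounds.* In each branch, use the rows

$$\omega_u^{[j]}-\omega_{v_j}\quad(u\in\{o,u_j\}),\qquad \omega_u^{[j]}+\epsilon\,\omega_u^{[j+1]}-\omega_{w_j}\quad(u\in\{u_{j-1},u_j\}).$$

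At $\epsilon=0$ this is a routing. It ties every block to the root except $\omega_{u_q}^{[q+1]}$ in each branch. Hence $h_0\le(t+2)d$, and Theorem 1 gives the first upper bound.

For $\epsilon>0$, let $A(\epsilon)$ agree with $T$ except that $A_{w_j}(\epsilon)\theta=\theta^{[j]}+\epsilon\theta^{[j+1]}$. Then $P(\epsilon)A(\epsilon)=0$.

Suppose $\omega_o=0$, and put $\rho=\|P(\epsilon)\omega\|$. Subtracting the two rows at $v_j$ gives $\|\omega_{u_j}^{[j]}\|\le2\rho$. Subtracting the two rows at $w_j$ then gives, for $\epsilon\le1$,

$$\epsilon\|\omega_{u_j}^{[j+1]}\|\le4\rho+2\|\omega_{u_{j-1}}\|.$$

By induction, $\|\omega_{u_j}\|=O(\epsilon^{-j})\rho$. The same rows bound the unimodal heads, so $\|\omega\|=O(\epsilon^{-q})\rho$.

The subspace $\{\omega_o=0\}$ has dimension $d(\mathcal V)-2d$. We therefore have a relaying family of that rank and of order $q$. Lemma 2 gives the second upper bound.

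*Lower bounds.* The bound $2d$ follows from Theorem 2 and $h_\infty\ge D=2d$.

Now let $R\ll n^q\log n$, and take designs whose risk is within $1/n$ of $\mathcal R^*$. Let $A$ be given by Lemma 1, and put $\varepsilon=n^{-1/2}$. Then $\|P\|\varepsilon^q\to0$, and uniformly in $z$,

$$A_vz=z^{[j]}+O(\varepsilon)\|z\|\qquad\text{for }v\in\{v_j,w_j\}.\tag{9}$$

Let $x$ assign a vector $x_u\in\mathbb R^{2d}$ to each bimodal client. In each branch, write $z_j=x_{u_j}-x_o$. Let $\mathcal X$ be the subspace defined by the following equations in every branch:

$$A_{v_j}z_j=0\quad(1\le j\le q),\qquad A_{w_j}(z_j-z_{j-1})=0\quad(2\le j\le q).$$

No equation is imposed at $w_1$. Counting equations gives

$$\dim\mathcal X\ge2d(1+qt)-t(2q-1)d=(t+2)d.$$

Let $x\in\mathcal X$. By (9), the first family of equations gives $\|z_j^{[j]}\|=O(\varepsilon)\|z_j\|$. For $j\ge2$, the second family then gives

$$\|z_{j-1}^{[j]}\|=O(\varepsilon)\big(\|z_j\|+\|z_{j-1}\|\big).$$

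The other block of $z_{j-1}$ is $z_{j-1}^{[j-1]}$, whose norm is $O(\varepsilon)\|z_{j-1}\|$. Adding these bounds yields $\|z_{j-1}\|=O(\varepsilon)\|z_j\|$ for large $n$. Therefore

$$\|A_{w_1}z_1\|\le\|z_1^{[1]}\|+O(\varepsilon)\|z_1\|=O(\varepsilon)\|z_1\|=O(\varepsilon^q)\|x\|.\tag{10}$$

Define $\omega(x)$ by $\omega_u=A_ux_u$ at bimodal clients and $\omega_v=A_vx_{u_j}$ at $v\in\{v_j,w_j\}$. Since $A_u\to I$, eventually $\|\omega(x)\|\ge\|x\|/2$. On an edge joining a bimodal client $u$ to $v\in\{v_j,w_j\}$,

$$P_{uv}\omega_u-P_{vu}\omega_v=(P_{uv}A_u-P_{vu}A_v)x_u+P_{vu}A_v(x_u-x_{u_j}).$$

The first term is $o(1)\|x\|$ because $\|PA\|\to0$. The second term vanishes on $\mathcal X$, except on the edges $\{o,w_1\}$. There, by (10), it is $O(\|P\|\varepsilon^q)\|x\|=o(1)\|x\|$.

Thus $P$ has norm $o(1)$ on $\omega(\mathcal X)$, which has dimension at least $(t+2)d$. Lemma 1(c) completes the proof. ∎

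### E. Proofs of Propositions

*1) Proof of Proposition 1.* In case (a), put $Z_i=S_i$. Fix $\theta$ in the unit ball with no zero entry, and fix a client $i$ with $Z_i\neq\emptyset$.

Let $O$ be an orthogonal $d_i\times d_i$ matrix. Replace $y_i$ by $Oy_i$, and $P_{ij}^0$ by $P_{ij}^0O^\top$ for all neighbors $j$. By induction in (1)–(2), this replaces $\omega_i^r$ by $O\omega_i^r$ and $P_{ij}^r$ by $P_{ij}^rO^\top$. All other variables are unchanged.

Condition on $y$. Let $\Pi$ project onto the vectors supported on $Z_i$ and orthogonal to $y_i$, and take $O=I-2\Pi$. Then $Oy_i=y_i$, and in both cases the replacement preserves the law of $P^0$. Hence $\Pi\omega_i^R$ is conditionally symmetric about zero. It follows that

$$n\,\mathbb E\big[\|\omega_i^R-\theta_{S_i}\|^2\,\big|\,y\big]\ge n\|\Pi\theta_{S_i}\|^2=\|\Pi\xi_i\|^2,$$

where the equality uses $\Pi y_i=0$.

For each fixed $\xi_i$, we have $y_i\to\theta_{S_i}$. So $\Pi$ converges to a deterministic projector of rank $|Z_i|-1$. By dominated convergence, $\mathbb E\|\Pi\xi_i\|^2\to|Z_i|-1$. Summing over $i$ proves both claims. ∎

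*2) Proof of Proposition 2.* We first check that $m\equiv1$ is sparse. Let a nonempty set $X$ contain $k_1$ unimodal and $k_2$ bimodal clients, so that $d(X)=k_1+2k_2$. If $k_1\ge3$, then $X$ spans at most $2k_2\le d(X)-3$ edges. If $k_1\le2$, then $X$ spans a forest, with at most $k_1+k_2-1$ edges, and $|S(X)|\le k_2+1$. In both cases (4) holds. Hence $h_\infty=16-12=4$.

Suppose $\liminf\mathcal R^*<5$. Lemma 3 gives sheaves $Q$ with twelve independent rows, and matrices $A\to T$ with $QA=0$.

On an edge joining a unimodal client $i$ to a bimodal client $j$, we have $Q_{ij}A_i=Q_{ji}A_j$. The scalar $Q_{ij}$ is nonzero, since $A_j$ has rank two and the row is nonzero. Thus $A_i$ lies in the row space of $A_j$. Write $A_i=\rho_i(1,\beta_i,\zeta_i)$ with $\rho_i\to1$.

If $j$ holds $\{1,2\}$, its row space has an equation $x_3=\mu x_1+\mu'x_2$ with $\mu'\to0$. Its two neighbors $i,i'$ therefore satisfy $\zeta_i-\zeta_{i'}=\mu'(\beta_i-\beta_{i'})$. These pairs form a path through all four unimodal clients, so

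$$\max_{i,i'}|\zeta_i-\zeta_{i'}|\le o(1)\max_{i,i'}|\beta_i-\beta_{i'}|.$$

The clients holding $\{1,3\}$ give the same inequality with $\beta$ and $\zeta$ exchanged. Both maxima are therefore eventually zero, and $A_i=\rho_iz$ for a common row vector $z$.

Let $\psi_j$ be the unique row vector with $\psi_jA_j=z$. After division by $Q_{ij}\rho_i$, the row of $Q$ on $\{i,j\}$ is $\omega_i/\rho_i-\psi_j\omega_j$. The alternating sum of these rows around a cycle of the graph is zero. This contradicts their independence. ∎
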